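\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\ve}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Sampling from the Bingham distribution via the divergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Ge, Lee, Lu and Risteski that the Bingham distribution $p(x)\propto\exp(x^\top Ax)$ on $\Sph$ can be sampled exactly in expected polynomial time. The sampler projects a Gaussian vector onto the sphere and applies a rejection step. Its analysis consists of one integral in polar coordinates and one use of the divergence theorem. Once $A$ is diagonalized, a sample costs $O(d^2)$ operations in expectation, whatever the eigenvalues are. The previous proof of such a bound, due to Power, relies on the Gaussian S-inequality and a theorem of Sz\'ekely and Bakirov. Ours needs neither.

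As a by-product, we determine the exact worst-case acceptance probability of the sampler of Kent, Ganeiber and Mardia.
\end{abstract}

\section{Introduction}

Rejection sampling draws exact samples from a density that is known only up to a normalizing constant. The constant is not needed to run the method, but it does govern the running time: to show that proposals are accepted often, one must bound it from below. In this note we do so for a standard non-log-concave distribution by integrating by parts once.

For a symmetric matrix $A\in\R^{d\times d}$, the \emph{Bingham distribution} \cite{Bin74} on the unit sphere $\Sph\subseteq\R^d$ has density
\[
p(x)\propto\exp(x^\top Ax)
\]
with respect to surface measure $dS$. Throughout, $dS$ is unnormalized, and for $d=1$ it is counting measure. The distribution is a basic model in directional statistics, and it also arises in differentially private principal component analysis \cite{CSS13}.

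The main theorem of Ge, Lee, Lu and Risteski \cite{GLLR21} provides an exact sampler for $p$ with expected running time $\operatorname{poly}(\lambda_{\max}(A)-\lambda_{\min}(A),d)$, in the real model of computation with an oracle for univariate polynomial equations. We prove this guarantee with a simpler sampler in place of theirs, and in the following stronger form.

\begin{restatable}{thm}{tmain}\label{t:main}
For every symmetric $A\in\R^{d\times d}$, the output of Algorithm~\ref{a:main} has density exactly $p(x)\propto\exp(x^\top Ax)$ on $\Sph$. The algorithm diagonalizes $A$, solves one polynomial equation of degree $d$, and performs $O(d^2)$ further operations in expectation. In particular, with an oracle for univariate polynomial equations, its expected running time is $\operatorname{poly}(d)$.
\end{restatable}

The proof rests on a single inequality, Lemma~\ref{l:mass}: if $y$ is a centered Gaussian vector with density $\varphi$ and $\E\ve{y}^2=1$, then
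\begin{equation}\label{e:key}
\int_{\Sph}\varphi\,dS\ \ge\ \sqrt{\frac{2}{\pi e}}=0.483\ldots
\end{equation}

\subsection{Related work}

We describe the two earlier proofs of polynomial running time, and then say what is borrowed here and what is new.

The proof in \cite{GLLR21} approximates $p$ by a proposal density proportional to $(x^\top(I+D/n)x)^n$, where $D$ is the diagonalized and shifted matrix and $n=(\lambda_{\max}-\lambda_{\min})^2$. Most of the work goes into sampling this proposal. That is done coordinate by coordinate, using a recurrence for moments of Gaussian quadratic forms to compute each conditional distribution function, which is then inverted.

Kent, Ganeiber and Mardia \cite{KGM13} had earlier used the direction of a Gaussian vector as the proposal. They observed empirically that their sampler is least efficient in the limit of high concentration. Power \cite{Pow26} proved that it accepts with probability at least $0.759/\sqrt d$ for every $A$, so the running time in Theorem~\ref{t:main} was first obtained there. Power reduces the problem to bounding the density of $\ve{y}$ at $1$, which is the left side of \eqref{e:key}, and shows that it is at least $0.428$. That step invokes two substantial results: the Sz\'ekely--Bakirov theorem on extremal probabilities for Gaussian quadratic forms \cite{SB03}, and the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO99}.

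It is classical that the Bingham distribution is a Gaussian conditioned on the sphere. We take the particular Gaussian from \cite[(3.6)]{KGM13}, and the role of the integral in \eqref{e:key} was identified in \cite{Pow26}. Our acceptance rule is a variant of the one in \cite{KGM13}. It rejects more often, but it spares us from computing the law of the proposed direction. The identity \eqref{e:div} below is Gaussian integration by parts in the manner of Stein \cite{Ste81}. It can also be read as the density formula of Nourdin and Viens \cite{NV09} for $\ve{y}^2$, evaluated at the mean.

What appears to be new is that both sides of this identity can be compared with the largest variance of $y$, which then cancels. This replaces both of the theorems used in \cite{Pow26}. It also improves the constant $0.759$ to the optimal value $\sqrt{2/e}=0.857\ldots$ (Appendix~\ref{s:kgm}, which is not needed for Theorem~\ref{t:main}).

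\subsection{Application to rank-1 matrix inference}

The application given in \cite{GLLR21} carries over. Let $x$ be uniform on $\Sph$, and suppose we observe $Y=xx^\top+N$, where $N$ has independent $\mathcal N(0,\gamma^2)$ entries. On the sphere, $\ve{Y-xx^\top}_F^2=\ve{Y}_F^2-2x^\top Yx+1$, so the posterior of $x$ is the Bingham distribution with $A=(Y+Y^\top)/(2\gamma^2)$. Theorem~\ref{t:main} samples it exactly in expected time $\operatorname{poly}(d)$, uniformly in $Y$ and $\gamma$.

\section{Algorithm based on radial projection}

The sampler is displayed as Algorithm~\ref{a:main}. We recall the statement to be proved.

\begin{algorithm}[h!]
\caption{Bingham sampling by projecting a Gaussian}\label{a:main}
\begin{algorithmic}[1]
\Require Symmetric $A\in\R^{d\times d}$
\Ensure A point of $\Sph$ with density $p(x)\propto\exp(x^\top Ax)$
\medskip
\State Write $A=V\Lambda V^\top$ with $V$ orthogonal and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$, $\lambda_1\ge\dots\ge\lambda_d$;
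\State Find $t>2\lambda_1$ with $\sum_{i=1}^d 1/(t-2\lambda_i)=1$;
\State Set $s_i=1/(t-2\lambda_i)$ and $\Sigma=\diag(s_1,\dots,s_d)$;
\Repeat
  \State Draw $y\sim\mathcal N(0,\Sigma)$ and set $z=y/\ve{y}$; \Comment{$y\ne0$ almost surely}
  \State If $\ve{y}>1$, reject; otherwise accept with probability $\exp\bigl(\tfrac12y^\top\Sigma^{-1}y-\tfrac12z^\top\Sigma^{-1}z\bigr)$;
\Until{$z$ is accepted;}
\State \Return $x=Vz$;
\end{algorithmic}
\end{algorithm}

\tmain*

As in \cite{GLLR21}, computation is over the reals. Arithmetic, comparisons, elementary functions and uniform draws from $[0,1]$ have unit cost. So does a standard Gaussian, since it can be generated as $\sqrt{-2\log U_1}\cos(2\pi U_2)$ from independent uniforms \cite{BM58}. The algorithm of \cite{GLLR21} also starts by diagonalizing $A$. This takes $\operatorname{poly}(d)$ time: apply the oracle to the characteristic polynomial, and find orthonormal eigenvectors by Gaussian elimination and Gram--Schmidt.

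Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$ on $\R^d$, and let
\[
Z=\int_{\Sph}\varphi\,dS.
\]
The proof has three steps.
\begin{enumerate}
\item In the eigenbasis of $A$, the target density is $\varphi/Z$.
\item Each round of the loop accepts with probability $Z/d$, and an accepted point has density $\varphi/Z$.
\item Because $\sum_i s_i=1$, the quantity $Z$ is at least an absolute constant.
\end{enumerate}

\paragraph{Change of coordinates}
On $(2\lambda_1,\infty)$, the function $t\mapsto\sum_i1/(t-2\lambda_i)$ decreases continuously and strictly from $\infty$ to $0$. Hence the number $t$ in line 2 exists and is unique. The function equals $h'/h$ for $h(t)=\prod_i(t-2\lambda_i)$, so $t$ is the largest real root of the degree-$d$ polynomial $h-h'$. By construction,
\[
s_1\ge\dots\ge s_d>0,\qquad s_1+\dots+s_d=1,\qquad \Sigma^{-1}=tI-2\Lambda.
\]
For $z\in\Sph$ we therefore have $\varphi(z)\propto\exp(-t/2+z^\top\Lambda z)\propto\exp\bigl((Vz)^\top A(Vz)\bigr)$. Since $V$ preserves surface measure, if $z$ has density $\varphi/Z$ on $\Sph$ then $Vz$ has density $p$.

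\paragraph{Rejection step}
The acceptance rule flattens the Gaussian density along each radius of the unit ball, down to its value at the endpoint.

\begin{lem}\label{l:round}
A round of Algorithm~\ref{a:main} accepts with probability $Z/d$. Conditioned on acceptance, $z$ has density $\varphi/Z$ on $\Sph$.
\end{lem}

\begin{proof}
Write $y=rz$ with $r=\ve{y}$. For $r\le1$, the round accepts with probability $\varphi(z)/\varphi(rz)$. This number is at most $1$ because $\varphi$ decreases along rays from the origin. For measurable $B\subseteq\Sph$, polar coordinates give
\[
\Pr[\text{accept and }z\in B]
=\int_B\int_0^1\varphi(rz)\,\frac{\varphi(z)}{\varphi(rz)}\,r^{d-1}\,dr\,dS(z)
=\frac1d\int_B\varphi\,dS.
\]
Taking $B=\Sph$ proves the first claim, and dividing by $Z/d$ proves the second.
\end{proof}

\paragraph{Bounding the normalizing constant}
It remains to prove \eqref{e:key}.

\begin{lem}\label{l:mass}
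Let $\Sigma=\diag(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$ and $\sum_is_i=1$. Then $Z\ge\sqrt{2/(\pi e)}$.
\end{lem}

\begin{proof}
Since $\partial_i\varphi(y)=-(y_i/s_i)\varphi(y)$, the vector field $\varphi(y)\,\Sigma y$ has divergence
\[
\sum_{i=1}^d\partial_i\bigl(s_iy_i\,\varphi(y)\bigr)=\sum_{i=1}^d(s_i-y_i^2)\,\varphi(y)=(1-\ve{y}^2)\,\varphi(y).
\]
Let $y\sim\mathcal N(0,\Sigma)$ and write $u_+=\max\{u,0\}$. The divergence theorem on the unit ball gives
\begin{equation}\label{e:div}
\int_{\Sph}(z^\top\Sigma z)\,\varphi(z)\,dS(z)=\E\bigl[(1-\ve{y}^2)_+\bigr].
\end{equation}
The left side is at most $s_1Z$, because $z^\top\Sigma z\le s_1$ on the sphere.

For the right side, write $y_i=\sqrt{s_i}\,g_i$ with independent standard Gaussians $g_i$, so that $1-\ve{y}^2=\sum_is_i(1-g_i^2)$. The terms with $i\ge2$ have mean zero and are independent of $g_1$. Hence
\[
\E\bigl[(1-\ve{y}^2)_+\bigr]
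\ \ge\ \E\bigl[(1-\ve{y}^2)\,\mathbf 1_{|g_1|\le1}\bigr]
=s_1\int_{-1}^1(1-u^2)\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du
=s_1\sqrt{\frac2{\pi e}},
\]
where the last step uses $(ue^{-u^2/2})'=(1-u^2)e^{-u^2/2}$. Combining the two bounds and dividing by $s_1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The rounds are independent and identically distributed. By Lemmas~\ref{l:round} and~\ref{l:mass}, their number is geometric with mean
\[
\frac dZ\le d\sqrt{\frac{\pi e}2}<2.07\,d.
\]
The accepted $z$ has density $\varphi/Z$, so the output $Vz$ has density $p$. Each round costs $O(d)$ operations because $\Sigma$ is diagonal. Computing the coefficients of $h-h'$ and the product $Vz$ costs another $O(d^2)$.
\end{proof}

\section{Conclusion}

Exact polynomial-time sampling from the Bingham distribution follows from polar coordinates and the divergence theorem, once the underlying Gaussian is chosen to have mean squared norm $1$. The argument is the same for every spectrum and needs no approximation of the density.

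It would be interesting to know whether an analogue of \eqref{e:div} helps with the rank-$k$ problem raised in \cite{GLLR21}, where the sphere is replaced by a space of matrices. One may ask the same about the question in \cite{Pow26} of a uniformly efficient sampler when the exponent also has a linear term.

\appendix

\section{Calculations for the Kent--Ganeiber--Mardia sampler}\label{s:kgm}

Here we show that Lemma~\ref{l:mass} also gives the main result of \cite{Pow26}, with the best possible constant. In our notation, the sampler of \cite[(3.4), (3.6)]{KGM13} is Algorithm~\ref{a:main} with a different line 6: regardless of $\ve{y}$, it accepts $z$ with probability $(a/d)^{d/2}e^{(d-a)/2}$, where $a=z^\top\Sigma^{-1}z$. This expression is at most $1$, with its maximum at $a=d$.

\begin{cor}\label{c:kgm}
For every symmetric $A\in\R^{d\times d}$, a round of the Kent--Ganeiber--Mardia sampler accepts with probability at least
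\[
\alpha_d:=\frac{\Gamma(d/2)}{\sqrt{2\pi e}}\Bigl(\frac{2e}{d}\Bigr)^{d/2}\ \ge\ \sqrt{\frac{2}{ed}}.
\]
\end{cor}

\begin{proof}
Since $\varphi(rz)=\varphi(z)\,e^{a(1-r^2)/2}$, the proposed direction $z$ has density
\[
\int_0^\infty\varphi(rz)\,r^{d-1}\,dr=\tfrac12\,\Gamma(d/2)\,(2/a)^{d/2}e^{a/2}\,\varphi(z).
\]
Multiplying by $(a/d)^{d/2}e^{(d-a)/2}$ and integrating over $\Sph$ shows that the acceptance probability is $\frac12\Gamma(d/2)(2e/d)^{d/2}Z$. By Lemma~\ref{l:mass}, this is at least $\alpha_d$. The last inequality is Stirling's bound $\Gamma(u)\ge\sqrt{2\pi}\,u^{u-1/2}e^{-u}$, valid for all $u>0$, at $u=d/2$.
\end{proof}

For $d\ge2$ and $A=-\diag(0,T,\dots,T)$, the acceptance probability tends to $\alpha_d$ as $T\to\infty$; see \cite[(2.7) and Section~3]{KGM13} and \cite[Section~4.6]{Pow26}. So $\alpha_d$ is exactly the infimum over $A$, and the limit of high concentration is the worst case in every dimension, as Kent, Ganeiber and Mardia had observed empirically.

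\end{document}
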